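# Bayesian Inference for Vertex-Series-Parallel Partial Orders Can Be Hard with Two Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

Vertex-series-parallel partial orders (VSPs) are attractive models for rank-order data because their linear extensions can be counted quickly. Jiang, Nicholls and Lee (2023) gave a prior, a queue-jumping observation model and MCMC samplers for VSPs. We show that fast counting does not lead to fast inference in the worst case. Suppose the hyperprior puts enough mass near zero noise and near total orders, as independent logit-normal or Beta priors do. Then, given two complete lists on $n$ actors, it is NP-hard to find the consensus order or to approximate the marginal likelihood within a factor $\exp(n^{1-\epsilon})$. Unless NP = RP, the posterior cannot be sampled in polynomial time, even crudely. With one list it can be sampled exactly. For the same hyperpriors, and with no complexity assumption, we give two lists on which prune-and-regraft samplers need $\exp(\Omega(n))$ updates from the worst start. If polynomially many copies of the lists are allowed, the hardness results extend to every fixed rational noise level below one and every prior giving each VSP mass at least $\exp(-\mathrm{poly}(n))$.

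## 1 Introduction

A list recording a queue of actors can be modelled as a noisy *linear extension* (LE) of an unknown partial order. The likelihood involves the number of LEs. Computing this number is #P-complete (Brightwell and Winkler, 1991), even for the intersection of two total orders (Dittmer and Pak, 2020). Mannila and Meek (2000) therefore restrict the order to be a VSP, and fit it by greedy search. Jiang, Nicholls and Lee (2023), hereafter JNL, give Bayesian inference for VSPs and apply it to about 200 actors.

JNL report incomplete mixing on their largest data set, and they expect a second sampler, on multi-decomposition trees, to be more efficient. Li et al. (2026) also find that exploring partial orders is slow when the likelihood is cheap, and turn to a continuous relaxation. We ask how much any algorithm can achieve on the VSP posterior.

We know of no earlier hardness result or mixing lower bound for this posterior, or for the optimisation problem of Mannila and Meek. The nearest results concern other problems. Minimum entropy colouring is NP-hard for weighted interval graphs (Cardinal et al., 2008). So is partitioning a permutation into few short increasing subsequences (Jansen, 2003). Both concern unions of chains, whereas a VSP may nest series and parallel operations to any depth. Exponential lower bounds for tree-valued MCMC are known in phylogenetics (Mossel and Vigoda, 2006) and for regression trees (Ronen et al., 2022).

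**Contributions.** Our main result (Theorem 1) is that inference for the JNL posterior is hard with two complete lists, under the mild hyperprior Condition H below. It covers all three queue-jumping models and the noise-free model. The number of lists is best possible (Proposition 3). Noise-free maximum likelihood is also hard with two lists (Corollary 1). Under Condition H, both JNL samplers have exponential worst-case mixing time (Theorem 2). Theorem 3 treats fixed noise levels and general priors, at the price of repeating the lists.

A common route to posterior hardness is to repeat the data until the likelihood overwhelms the prior. With two lists this is not available, and many poorly fitting VSPs might together outweigh the best one. The main technical step (Proposition 2) rules this out. We fix the shape of the decomposition tree and bound the likelihood summed over all its labellings.

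### 1.1 Background

For a partial order $v$ on the actors $[n]$, write $v[O]$ for the suborder on $O\subseteq[n]$ and $L(v)$ for the number of LEs. Higher actors come first in a list. A list *respects $v$ on $O$* if its restriction to $O$ is an LE of $v[O]$. The *components* of an order are those of its comparability graph.

VSPs are built from single actors by two operations. The series operation $v_1\otimes v_2$ puts all of $v_1$ above all of $v_2$. The parallel operation $v_1\oplus v_2$ adds no relations. A *binary decomposition tree* (BDT) records the construction, with actors at its leaves and internal nodes of type $S$ or $P$ (Valdes et al., 1979). The counting rules of Wells (1971) give
$$L(v[O])=\prod_{P\text{-nodes}}\binom{i+j}{i},\tag{1}$$
where $i$ and $j$ count the actors of $O$ under the two children of the node. In particular $L(v[O])\le L(v)$.

The JNL prior gives a BDT $t$ with $S(t)$ series nodes the probability
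$$\pi(t|q)=\frac{(q/2)^{S(t)}(1-q)^{n-1-S(t)}}{(2n-3)!!},\tag{2}$$
and $\pi(v|q)$ is the sum over BDTs representing $v$.

Their bi-directional queue-jumping model (QJ-B) fills a list in $n$ steps. Each step fills the highest free position with probability $\phi$, and otherwise the lowest. Independently, with probability $p$, the step is a *jump* and takes a uniformly chosen remaining actor. Otherwise it takes the first actor (or the last, when filling from the bottom) of a uniform LE of the remaining suborder. Write $Q(y|v)$ for the probability of list $y$, suppressing $p$ and $\phi$. The cases $\phi=1$, $\phi=0$ and $p=0$ give QJ-U, QJ-D and the noise-free model.

The recursion in JNL's Proposition 7 has one subproblem for each interval of the list. Storing their values evaluates $Q$ in $O(n^3)$ arithmetic operations, so likelihood evaluation is not the source of the hardness below.

Let $\nu$ be a hyperprior for $(q,p,\phi)$ which does not depend on $n$. For data $y=(y_1,y_2)$ the posterior and marginal likelihood are
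$$\pi(v|y)=\frac{P(v,y)}{P(y)},\qquad P(v,y)=\int\pi(v|q)Q(y_1|v)Q(y_2|v)\,d\nu,\qquad P(y)=\sum_vP(v,y).$$

**Condition H.** For all large $n$, $\ \nu\{1/n\le 1-q\le 2/n,\ p\le 1/n\}\ge e^{-\sqrt n}$.

For independent logit-normal priors on $q$ and $p$, the form given in JNL's Appendices E.3 and H, this probability is $\exp(-O(\log^2n))$. The condition also holds with Beta priors, and when $p$ is fixed at zero. It places no restriction on $\phi$.

## 2 Lists Which Encode a Packing Problem

A *packing problem* has items $1,\dots,s$ with positive integer sizes $u_i$, and bins $0,\dots,k$ with positive integer capacities $c_j$, where $\sum_iu_i=\sum_jc_j=C$. An assignment $f$ of items to bins has *errors* $d_j=\sum_{i:f(i)=j}u_i-c_j$. It is *exact* if all errors are zero.

**Definition 1 (Packing lists).** Take the following weighted blocks.

| Layer | Block | Weight |
|---|---|---|
| upper | $X_i$, one for each item | $u_i$ |
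| upper | $A_j$, one for each bin | $4C$ |
| lower | $B_j$, one for each bin | $2C+c_j$ |
| lower | $B_j'$, one for each bin | $2C$ |

The total weight is $w=2C(4k+5)$, half of it in each layer. Given a positive integer $M$, a block of weight $u$ is a fixed sequence of $uM$ actors. These $m=wM$ actors form the *core* $V$. The *tail* is one further sequence, of any length between $10^5w^5m$ and $2\cdot10^5w^5m$. There are $n$ actors in all, and the lists are
$$\begin{aligned}
y_1&=X_1\cdots X_s\ \ A_kB_kB_k'\ \ A_{k-1}B_{k-1}B_{k-1}'\ \cdots\ A_0B_0B_0'\ \ \text{tail},\\
y_2&=A_0\cdots A_k\ \ X_s\cdots X_1\ \ B_0'B_0\ \ B_1'B_1\ \cdots\ B_k'B_k\ \ \text{tail}.
\end{aligned}$$

Let $h$ be the order on $V$ made of the relations common to both lists. Each block is a chain of $h$, and distinct blocks in one layer are incomparable. Each $X_i$ is above every lower block, and $A_j$ is above $B_l$ and $B_l'$ exactly when $l\le j$.

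A VSP which fits both lists must drop some relations of $h$. We will see that it can do this at little cost only by splitting the core into parallel parts, each with about as many upper as lower actors. Such a split solves the packing problem.

For $O\subseteq V$ let $O^+$ and $O^-$ be its upper and lower actors, and set
$$\Lambda(O)=\frac{|O^+|!\,|O^-|!}{\prod_{\text{blocks }\beta}|O\cap\beta|!},\qquad \Lambda=\Lambda(V).$$
This counts the LEs of $h[O]$ which put the upper layer first.

**Definition 2 (Defect).** A set $O\subseteq V$ is *admissible* for a VSP $v$ on $[n]$ if both lists respect $v$ on $O$. Its *excess* is $\xi(v,O)=\log\{L(v[O])/\Lambda(O)\}\ge0$. The *defect* of $v$ is
$$\Delta(v)=\min_{O\text{ admissible}}\ \bigl\{|V\setminus O|+\xi(v,O)\bigr\}.$$

The empty set is admissible, so $\Delta(v)\le m$. A VSP of small defect displays a nearly exact assignment.

**Proposition 1.** Suppose $\Delta(v)\le\theta M$, where $\theta\le1/4$ and $\rho=\sqrt{2\theta w}+3\theta<\min_iu_i$. Then there is an assignment $f$ with all $|d_j|\le\rho$, and a set of at most $2\theta M$ *exceptional* actors, with the following property. If $x\in X_i$ and $x'\in B_j\cup B_j'$ are not exceptional, then $x\succ_vx'$ when $f(i)=j$, and they are incomparable otherwise.

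The proof is in Appendix A. In the other direction, any assignment $f$ gives a VSP
$$v_f=\Bigl[\bigoplus_{j}\Bigl(\bigl(A_j\oplus\bigoplus_{i:f(i)=j}X_i\bigr)\otimes(B_j\oplus B_j')\Bigr)\Bigr]\otimes\text{tail},$$
in which the blocks and the tail are chains. Both lists are LEs of $v_f$. Let $w_j$ be the total weight of the $j$th parallel part and let $D_f=\sum_jd_j^2/w_j$. By (1),
$$L(v_f)=\Lambda\binom{m}{m/2}\Big/\prod_j\binom{w_jM}{(w_j+d_j)M/2}\ \le\ \Lambda\,(m+1)^w e^{MD_f}.\tag{3}$$
Here we used $\binom{g}{(g+d)/2}\ge 2^ge^{-d^2/g}/(g+1)$. This is the usual entropy bound on a binomial coefficient, with relative entropy bounded by the $\chi^2$ divergence.

Put $\gamma=M/w$, and rescale the posterior as $\mu(v)=n!\,\Lambda^2P(v,y)$.

**Proposition 2.** Under Condition H there is a constant $a=a(\nu)$ such that, whenever $M\ge w^a$,
$$\mu\{v:\Delta(v)>\Gamma\}\le e^{\gamma/400-\Gamma/2}\quad\text{for all }\Gamma\ge0,\tag{4}$$
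$$\mu(v_f)\ge e^{-\gamma/400-2MD_f}\quad\text{for all assignments }f.\tag{5}$$

The proof is in Appendix B. We always take $a$ large enough that $w\log(m+1)\le\gamma/1600$.

Call $v$ *good* if $\Delta(v)\le\gamma/8$. Proposition 1 then applies with $\theta=1/(8w)$ and $\rho<1$. A good VSP therefore displays an exact assignment, with at most $M/(4w)$ exceptional actors. The assignment is unique, as it can be read from the majority of pairs in each $X_i\times B_j$. If $f$ is exact then $v_f$ is good by (3), and (4) and (5) give
$$\frac{\mu\{v\text{ not good}\}}{\mu(v_f)}\le e^{\gamma/200-\gamma/16}\le e^{-\gamma/20}.\tag{6}$$

## 3 Hardness of Posterior Inference

JNL summarise the posterior by a consensus order, which contains the relations whose estimated posterior probability exceeds a threshold. We ask for less. For $0<\eta<1/2$, an *$\eta$-consensus* is any set of ordered pairs which includes every relation of posterior probability at least $1-\eta$, and none of probability at most $\eta$. The exact consensus order at any threshold in $(\eta,1-\eta)$ is an example.

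**Theorem 1.** Fix a hyperprior satisfying Condition H, and constants $\eta\in(0,1/2)$ and $\epsilon,c>0$. The input is a pair of complete lists on $[n]$.

1. Finding an $\eta$-consensus is NP-hard.
2. Approximating $P(y)$ within a factor $\exp(n^{1-\epsilon})$ is NP-hard.
3. Unless NP = RP, no randomised polynomial-time algorithm samples, on every input, from a law within total variation distance $1-n^{-c}$ of $\pi(\cdot|y)$.

**Proof (Theorem 1).** We reduce from 3-Partition. Its input is $3k$ positive integers, written in unary, with sum $kT$. It is NP-complete to decide whether they split into $k$ sets each of sum $T$ (Garey and Johnson, 1979).

*A packing problem with one known solution.* The items are the given numbers, $k$ *dummies* of size $3T$, and *connectors* $0,\dots,k$, where connector $j$ has size $(4k+2j)T$. Bin $0$ has capacity $7kT$ and bin $j\ge1$ has capacity $(4k+2j+1)T$. Sizes and capacities both sum to $C_0=kT(5k+9)$.

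There is always an exact assignment $f_0$. It puts connector $j-1$ and a dummy in bin $j\ge1$, and puts connector $k$ and all the given numbers in bin $0$.

We claim that some exact assignment puts connector $0$ in bin $0$ if and only if the 3-Partition answer is yes. Given a solution, put connector $0$ and the dummies in bin $0$, and connector $j$ with the $j$th set in bin $j$. Conversely, no bin can hold two connectors, so each holds one. Bin $j\ge1$ can only hold a connector of index at most $j$. If connector $0$ is in bin $0$, it follows that connector $j$ is in bin $j$. Bins $1,\dots,k$ then each have space $T$ left, which only the given numbers can fill.

*Perturbation.* Let $R=\lceil\max\{100,\ 3/\eta,\ 4C_0(4k+5)\}\rceil$. Multiply all sizes and capacities by $R$. Then add $1$ to the size of connector $0$ and to the capacity of bin $0$. The new problem has $w\le R^2$, and:

- an assignment with all $|d_j|<R-1$ is exact for the original problem;
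- an exact assignment exists if and only if the answer is yes, and every exact assignment puts connector $0$ in bin $0$;
- $f_0$ has two errors of size one and no others, so $D_{f_0}\le1/R$.

Form its packing lists with $M=w^a$ for a large integer constant $a$. This takes polynomial time. Since $n\le3\cdot10^5w^6M$, we may choose $a$ so that $\gamma/20\ge3n^{1-\epsilon}$ and $e^{-\gamma/20}\le\min\{\eta/6,\ n^{-c}/2\}$.

*Part 1.* Let $X$ be the block of connector $0$. Let $\bar\pi$ be the average of $\pi(x\succ x'|y)$ over $(x,x')\in X\times B_0$. Both blocks have at least $RM$ actors, so $M/2$ exceptional actors affect at most a fraction $1/(2R)\le\eta/6$ of these pairs.

If the answer is yes then, by (6), $v$ is good with posterior probability at least $1-\eta/6$. Its assignment puts connector $0$ in bin $0$. Hence $\bar\pi\ge1-\eta/3$.

If the answer is no, apply (4) with $\Gamma=M/4$ and (5) with $f_0$ to get
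$$\pi(\Delta>M/4\,|\,y)\le e^{\gamma/200+2M/R-M/8}\le e^{-M/10}\le\eta/6.$$
When $\Delta(v)\le M/4$, Proposition 1 applies with $\rho\le R/\sqrt2+3/4<R-1$. The resulting assignment is exact for the original problem, so connector $0$ is not in bin $0$. Hence $\bar\pi\le\eta/3$.

By Markov's inequality, an $\eta$-consensus contains at least two thirds of $X\times B_0$ in the first case and at most one third in the second.

*Part 2.* The quantity $n!\Lambda^2P(y)$ is the total mass of $\mu$. If the answer is yes, it is at least $e^{-\gamma/400}$. If the answer is no, then no VSP is good and it is at most $e^{\gamma/400-\gamma/16}$. These bounds differ by a factor at least $e^{\gamma/20}\ge\exp(3n^{1-\epsilon})$, and $n!\Lambda^2$ can be computed in polynomial time.

*Part 3.* Run the sampler, pick a uniform representative from each block, and try to read an assignment from their relations. Accept only if this gives an exact assignment. We never accept when the answer is no. When it is yes, the sampler returns a good VSP with probability at least $n^{-c}/2$, by (6). No representative is then exceptional with probability at least $1-1/(4w)$. Polynomially many repetitions place 3-Partition in RP. ∎

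Over all partial orders, the noise-free maximum likelihood estimate from complete lists is just their intersection (see Jiang and Nicholls, 2024). The restriction to VSPs makes the likelihood easy to evaluate, but it makes the maximiser hard to find.

**Corollary 1.** Given two complete lists on $[n]$, it is NP-hard to approximate the least value of $L(v)$, over VSPs having both lists as LEs, within a factor $\exp(n^{1-\epsilon})$.

**Proof (Corollary 1).** Use the same lists. If the answer is yes, the minimum is at most $\Lambda e^{\gamma/1600}$ by (3). If it is no, then $V$ is admissible for each such $v$, and $v$ is not good. Hence $L(v)\ge L(v[V])>\Lambda e^{\gamma/8}$. ∎

Two lists are needed for these results.

**Proposition 3.** For a single complete list $y_1$, the marginal likelihood is $1/n!$. One simulation from the prior and observation model gives an exact posterior sample.

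**Proof (Proposition 3).** Simulate $(q,p,\phi)$, $v$ and a list $x$. Their joint law is invariant under relabelling the actors, so $x$ is uniform. Apply to $v$ the relabelling which takes $x$ to $y_1$. By invariance, for every value of $x$ the result has the law of $v$ given $x=y_1$. ∎

## 4 Mixing of the Tree Samplers

A *module* of $v$ is a set $W$ of actors such that each actor outside $W$ has the same relation to all members of $W$. Call $v\to v'$ a *module move* if, for some module $W$ of $v$, the only relations which change are between $W$ and its complement.

The leaves under any tree node form a module. Pruning and regrafting a subtree, in a BDT or a multi-decomposition tree, is therefore a module move. So is changing the type of a BDT node, with $W$ the leaves under one child. Hyperparameter updates leave $v$ unchanged. This covers every update in JNL's Algorithms C.1 and C.2.

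**Theorem 2.** Assume Condition H. There is $c>0$ such that for all large $n$ there are two complete lists on $[n]$ with the following property. Consider any sampler in which each update preserves the posterior and changes the VSP by at most one module move. From its worst initial state, it needs more than $e^{cn}$ updates to come within total variation distance $1/4$ of the posterior.

**Proof (Theorem 2).** Take two items of size one and two bins of capacity one. Then $w=36$, and for every large $n$ we can choose $M$ and the tail so that $\gamma=\Theta(n)$. There are two exact assignments. They divide the good VSPs into classes $\mathcal G_0$ and $\mathcal G_1$, each containing its own $v_f$.

No module move joins the classes. Suppose one takes $v$ in one class to $v'$ in the other. From each block choose a representative which is exceptional for neither order. Every relation between an item representative and a lower representative changes. So $W$ contains both item representatives and no lower one, or all the lower representatives and no item. In the first case, the representative of $B_0$ is outside $W$ and below exactly one of the two items. In the second, an item representative is outside $W$ and above exactly one of the representatives of $B_0$ and $B_1$. Either way $W$ is not a module.

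We finish with the standard bottleneck argument. Let $\mathcal G$ be a class of posterior probability at most $1/2$, and start from the posterior conditioned on $\mathcal G$. After any number of updates, the law of the state is at most the posterior divided by $\pi(\mathcal G|y)$. By (6), the VSP then fails to be good with probability at most $e^{-\gamma/20}$.

The chain cannot leave $\mathcal G$ without visiting such a VSP. After at most $e^{\gamma/20}/8$ updates it is therefore still in $\mathcal G$ with probability at least $7/8$. The same holds for some deterministic start, whose distance from the posterior is then at least $3/8$. ∎

## 5 Fixed Noise and Other Priors

In Theorem 1 the shared tail is evidence that $p$ is small. The hardness does not depend on small noise if we allow repeated lists.

**Theorem 3.** Fix a rational $p\in[0,1)$, any $\phi\in[0,1]$ and an integer $b\ge1$. Let $\pi_n$ be any priors on VSPs with $\pi_n(v)\ge\exp(-n^b)$ for all $v$ and all large $n$. The three conclusions of Theorem 1 hold when the data are $n^b$ copies each of two complete lists.

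The proof is in Appendix C. The theorem includes the uniform prior on VSPs, and the JNL prior at every fixed $q\in(0,1)$.

## 6 Discussion and Conclusion

VSPs remove the cost of counting LEs, but a cost remains in deciding which relations to give up so that the order is series-parallel. Under Condition H, no change of parameterisation or sampler gives a polynomial-time guarantee for all pairs of lists, unless NP = RP. The MDT sampler may well be faster in practice, but it has the same worst-case bottleneck as the BDT sampler.

These are worst-case asymptotic results. Our constants are very large, and we draw no conclusion about mixing on the Royal Acta data. We have not shown hardness for just two lists when $q$ is fixed, or when $p>0$ is fixed. It also remains open whether the posterior can be sampled efficiently for typical data drawn from the model.

## Appendix A: Proof of Proposition 1

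We bound the excess from below by two entropy terms, in the spirit of Kahn and Kim (1995). Let $O$ be admissible for $v$, so every relation of $v[O]$ is a relation of $h$. The components of $v[O^+]$ and of $v[O^-]$ are called *cells*. Each cell lies in one block and in one component of $v[O]$.

With $K$ ranging over components of $v[O]$, $Z$ over cells and $\beta$ over blocks, define $I,H\ge0$ by
$$e^{I}=\binom{|O|}{|O^+|}\Big/\prod_K\binom{|K|}{|K^+|},\qquad e^{H}=\prod_\beta|O\cap\beta|!\Big/\prod_Z|Z|!.$$

**Lemma 1.** We have $\xi(v,O)\ge I+H$. In each component $K$, every upper actor is above every lower actor in $h$. If $K$ meets at least two blocks of each layer, the same is true in $v$.

**Proof (Lemma 1).** No lower actor is above an upper actor. Hence
$$L(v[K])\ge L(v[K^+])\,L(v[K^-])\ge\frac{|K^+|!\,|K^-|!}{\prod_{Z\subseteq K}|Z|!}.$$
Multiplying over $K$, and by the number $|O|!/\prod_K|K|!$ of interleavings, gives $L(v[O])\ge\Lambda(O)e^{I+H}$.

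Suppose $K$ meets both layers. It is connected, so $v[K]=v[K_1]\otimes v[K_2]$ with both parts non-empty. If $K_2$ contains an upper actor, then $K_1$ lies in that actor's block, and hence so does all of $K^+$. Every lower actor of $K$ is then in $K_2$, and so is below that block in $h$. The case where $K_1$ contains a lower actor is symmetric, with $K^-$ inside one block. In the remaining case $K_1=K^+$ and $K_2=K^-$. ∎

**Proof (Proposition 1).** Choose $O$ attaining $\Delta(v)$ and put $J=V\setminus O$. Then $|J|+I+H\le\theta M$. In particular $O$ meets every block.

*Each block is almost one cell.* Choose a largest cell in each block as its *main cell*, and call all core actors outside main cells exceptional. A multinomial coefficient with parts $z_1\ge z_2\ge\cdots$ equals $\prod_{i\ge2}\binom{z_1+\dots+z_i}{z_i}$, which is at least $2^{z_2+z_3+\cdots}$. So there are at most $|J|+H/\log2\le2\theta M$ exceptional actors.

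*Each component is almost balanced.* For a component $K$,
$$e^{-I}\le\binom{|K|}{|K^+|}\binom{|O|-|K|}{|O^+|-|K^+|}\Big/\binom{|O|}{|O^+|}.$$
The right side is the probability of getting $|K^+|$ upper actors in $|K|$ draws without replacement from $O$. By Hoeffding (1963), it is at most $e^{-2d^2/|K|}$, where $d=|K^+|-|K||O^+|/|O|$. The sizes of $O^+$ and $O^-$ differ by at most $|J|$, so
$$\bigl||K^+|-|K^-|\bigr|\le2|d|+|J|\le\bigl(\sqrt{2\theta w}+\theta\bigr)M.$$

Group the blocks according to the component containing their main cell. A group differs from its component only in exceptional actors. Its upper and lower weights therefore differ by at most $\rho<\min_iu_i\le C$.

*The groups are bins.* Suppose a group has $\alpha$ blocks of type $A$ and $\alpha'$ lower blocks. Its weight difference is $2C(2\alpha-\alpha')$ plus a term in $[-C,C]$, so $\alpha'=2\alpha$. A group made only of item blocks would have difference at least $\min_iu_i$, so $\alpha\ge1$.

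By Lemma 1, each lower index in a group is at most each $A$-index in it. Twice the sum of the $A$-indices is thus at least the sum of the lower indices, with equality only if all these indices coincide. The two totals agree when summed over groups, so equality holds in every group.

Each group therefore consists of $A_j,B_j,B_j'$ for one $j$, together with some item blocks. This defines $f$, and the weight difference of the group is $d_j$. If $f(i)=j$, the component meets two blocks of each layer, and Lemma 1 gives the stated relations. Actors in different components are incomparable. ∎

## Appendix B: Proof of Proposition 2

### B.1 Queue-jumping on a tree

Call the directions and jump indicators of the $n$ steps the *schedule*. It fixes the position filled by each step. Given the schedule, each step selects its actor by walking down a BDT for $v$, as follows.

- At a $P$-node, it chooses a child with probability proportional to the number of unselected leaves below that child. A jump does this at $S$-nodes too.
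- At an $S$-node, a non-jump step from the top takes the upper child unless that child is exhausted. A non-jump step from the bottom prefers the lower child in the same way.

This is the QJ-B rule, because a uniform LE of $v_1\oplus v_2$ is a uniform interleaving of independent uniform LEs of $v_1$ and $v_2$. That property is a case of riffled independence (Huang and Guestrin, 2010). We need it to survive the noise.

**Lemma 2.** Condition on the schedule.

(a) Given the steps entering a $P$-node, those sent to its first child form a uniform subset of the required size. Given the split at any node, its two subtrees are filled independently by the same rule.

(b) Any list has probability at most $1/L(v)$. Equality holds for LEs when there are no jumps.

(c) The list respects $v$ on the set of actors placed without a jump.

**Proof (Lemma 2).** The choice at a node depends only on the type of the step and the numbers of steps already sent to each child. At a $P$-node it is sampling without replacement, whatever the types. This gives (a).

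A list determines the split at every node. Revealing the splits from the root and using (a) and (1) gives the bound in (b). Without jumps, the selection probabilities for an LE telescope to $1/L(v)$.

For (c), let $x$ precede $x'$ in the list, with neither placed by a jump. If $x$ was placed first, it was placed from the top and was maximal among the remaining actors. If $x'$ was placed first, it was placed from the bottom and was minimal. Either way $x'\succ_vx$ is impossible. ∎

Fix a BDT $t$ and $(p,\phi)$. Let $v^\lambda$ be the VSP obtained from a bijective labelling $\lambda$ of the leaves of $t$ by actors. Then $\lambda\mapsto Q(y_1|v^\lambda)$ is a probability distribution. To sample it, run the process on $t$ and label the leaf placed in position $i$ with the $i$th actor of $y_1$. Probabilities and expectations below refer to this experiment. Given the schedule, each actor corresponds to a fixed step.

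Draw $t$ in the plane, and order the components of any suborder by their leftmost leaves.

**Lemma 3.** Fix the schedule, a set $O\subseteq V$, and ordered partitions of $O^+$ and $O^-$, with parts $Z$. The probability that these are the ordered components of $v^\lambda[O^+]$ and $v^\lambda[O^-]$ is at most $\prod_Z|Z|!\,/\,(|O^+|!\,|O^-|!)$.

**Proof (Lemma 3).** We prove this for any two disjoint sets of steps $O^+,O^-$, by induction on the tree. A set whose partition has one part contributes a factor one to the bound, so we may replace it by the empty set. This also settles the case of a single leaf.

Suppose the root has type $S$. Each remaining non-empty set must go entirely to one child, since otherwise its suborder would be connected. Condition on the split and apply the induction hypothesis independently in the two subtrees.

Suppose the root has type $P$. Condition on the numbers $k^\pm$ of steps of $O^\pm$ sent to the first child. Those steps must be the union of an initial segment of the parts, so $k^\pm$ determines them. By Lemma 2(a), the required choice has probability at most $\binom{|O^+|}{k^+}^{-1}\binom{|O^-|}{k^-}^{-1}$. Now condition on the whole split and multiply by the bounds for the two subtrees. The factorials of $k^\pm$ and $|O^\pm|-k^\pm$ cancel. ∎

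**Lemma 4.** For every schedule and every $O\subseteq V$,
$$\mathbb E\Bigl[\mathbf 1\{O\text{ admissible for }v^\lambda\}\,e^{-\xi(v^\lambda,O)/2}\Bigm|\text{schedule}\Bigr]\le\frac{e^{2w^2\sqrt m}}{\Lambda(O)}.$$

**Proof (Lemma 4).** When $O$ is admissible, the cells refine the blocks and $\xi\ge H$. By Lemma 3, a given unordered partition into $\kappa$ cells has probability at most $\kappa!\,e^{-H}/\Lambda(O)$. There are at most $w$ blocks, so $\kappa!\le w^\kappa\prod_\beta\kappa_\beta!$, where block $\beta$ contains $\kappa_\beta$ cells.

The expectation is therefore at most $1/\Lambda(O)$ times a product over blocks. The factor for a block with $z=|O\cap\beta|\ge1$ is a sum over its ordered set partitions. Collecting those with the same part sizes gives
$$\sum_{j=0}^{z-1}w^{j+1}\sum_{\substack{z_0+\dots+z_j=z\\ z_i\ge1}}\binom{z}{z_0,\dots,z_j}^{1-3/2}.$$
Write $(z)_j=z!/(z-j)!$. The inner sum has at most $(z)_j/j!$ terms, and each multinomial coefficient is at least $(z)_j$. The factor is thus at most
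$$\sum_j \frac{w^{j+1}z^{j/2}}{j!}\le we^{w\sqrt m}\le e^{2w\sqrt m}.$$
Multiplying over at most $w$ blocks gives the result. ∎

### B.2 Part I: the upper bound

We show that, for every $t$ and $(p,\phi)$,
$$\Sigma:=\sum_\lambda Q(y_1|v^\lambda)\,Q(y_2|v^\lambda)\,e^{\Delta(v^\lambda)/2}\le\Lambda^{-2}e^{\gamma/400}.\tag{B.1}$$
The prior (2) is invariant under relabelling, so $\sum_v\mu(v)e^{\Delta(v)/2}$ is the prior average of $\Lambda^2\Sigma$. Thus (B.1) implies (4). Let $\delta=5\cdot10^{-5}w^{-4}$.

*The case $p>\delta$.* Given the directions, each of the first $n-1$ steps takes a prescribed actor with probability at most $1-p/2$. So $Q(y_2|v)\le e^{-p(n-1)/2}\le e^{-5wm/2}$. Since $\Delta\le m$ and $\Lambda\le w^m$, we get $\Sigma\le e^{m/2-5wm/2}\le\Lambda^{-2}$.

*The case $p\le\delta$.* Summing over the set $J_2$ of core actors which jump in the second list, Lemma 2(b,c) gives
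$$Q(y_2|v)\le\frac1{L(v)}\sum_{J_2\subseteq V}p^{|J_2|}\,\mathbf 1\{y_2\text{ respects }v\text{ on }V\setminus J_2\}.$$
Now $\Sigma=\mathbb E[Q(y_2|v^\lambda)e^{\Delta(v^\lambda)/2}]$. Condition on the schedule for the first list. It fixes the set $J_1$ of core actors which jump, and any given $J_1$ has probability at most $p^{|J_1|}$.

Put $J=J_1\cup J_2$ and $O=V\setminus J$. When the indicator above equals one, $O$ is admissible by Lemma 2(c), and
$$\frac{e^{\Delta(v)/2}}{L(v)}\le\frac{e^{|J|/2+\xi(v,O)/2}}{L(v[O])}=\frac{e^{|J|/2}\,e^{-\xi(v,O)/2}}{\Lambda(O)}.$$
The pairs $(J_1,J_2)$ with union $J$ have total weight $(2p+p^2)^{|J|}\le(3p)^{|J|}$. By Lemma 4,
$$\Sigma\le e^{2w^2\sqrt m}\sum_{J\subseteq V}(3\sqrt e\,p)^{|J|}\,\Lambda(V\setminus J)^{-2}.$$
Every block has at least $M$ actors, and $(z)_j\ge(z/e)^j$ for $j\le z$. Hence $\Lambda/\Lambda(V\setminus J)\le(em/M)^{|J|}=(ew)^{|J|}$. As $3e^{5/2}<37$,
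$$\Lambda^2\Sigma\le e^{2w^2\sqrt m}(1+37w^2\delta)^m\le\exp\bigl(2w^{5/2}\sqrt M+0.00185\,\gamma\bigr).$$
This is at most $e^{\gamma/400}$ when $a$ is large.

### B.3 Part II: the lower bound

The order $v_f$ is assembled from $j\le w+1$ chains. A chain of length $z$ is represented by $\frac1z\binom{2z-2}{z-1}\ge4^{z-1}/(2n^2)$ BDTs (the Catalan count in JNL's Theorem 1). So $v_f$ has at least $4^n(8n^2)^{-j}$ BDTs, each with fewer than $j$ parallel nodes. Using (2) and $(2n-3)!!\le2^n n!$,
$$\pi(v_f|q)\ge\frac{q^n(1-q)^j}{n!\,(8n^2)^j}.$$
By Lemma 2(b), $Q(y_i|v_f)\ge(1-p)^n/L(v_f)$. On the event in Condition H we have $q^n(1-p)^{2n}\ge1/256$ and $1-q\ge1/n$. With (3), this gives
$$\mu(v_f)\ge\frac{e^{-\sqrt n}\,e^{-2MD_f}}{256\,(8n^3)^{w+1}(m+1)^{2w}}\ge\exp\bigl(-\sqrt n-10w\log n-2MD_f\bigr).$$
Since $n\le3\cdot10^5w^6M$, we have $\sqrt n+10w\log n=O(w^4\sqrt M)$. This is at most $\gamma/400$ when $a$ is large, which proves (5). ∎

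## Appendix C: Proof of Theorem 3

Reversing all lists and orders exchanges $\phi$ and $1-\phi$, so assume $\phi\ge1/2$. Use the packing lists with a longer tail, so that $n=m^8$. Proposition 1 and (3) do not depend on the tail length. Put $p'=p/(1-p)$ and $\ell=m^2$. By taking $a$ large we ensure $m\ge\max\{100,\ 4p',\ e^3w^2\}$.

Fix a BDT for $v$. For a set $U$ of remaining actors and $x\in U$, define
$$r(x,U)=\prod_{P\text{-ancestors of }x}\frac{\text{number of actors of }U\text{ under the child containing }x}{\text{number of actors of }U\text{ under the ancestor}}.$$
By Section B.1, a non-jump step selects $x$ with probability $r(x,U)$ if $x$ is *eligible*, and zero otherwise. Eligible means maximal in $v[U]$ for a step from the top, and minimal for a step from the bottom.

**Lemma 5.** Remove a set $F$ of $\ell$ actors from $[n]$ one at a time, and let $r_x$ be the value of $r$ when $x$ is removed. For every $J\subseteq F$,
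$$\prod_{x\in F\setminus J}r_x\le\frac{(2\ell^2)^{|J|}}{L(v[F])}.$$

**Proof (Lemma 5).** We use two facts.

First, suppose a set $F'$ is removed from $U$ one actor at a time. A $P$-node contributes $(g)_i(g')_j/(g+g')_{i+j}$ to the product of the $r$-values. Here $g,g'$ count $U$ under its children and $i,j$ count $F'$. This does not depend on the order of removal. Multiplied by $\binom{i+j}{i}$ it is a hypergeometric probability. By (1), the product of the $r$-values is at most $1/L(v[F'])$.

Second, if $x\in U\subseteq U'$ and $|U'\setminus U|\le\ell$, then $r(x,U')\le(1+\ell)\,r(x,U)$. To see this, follow the path from $x$ to the root. Let $1=g_0\le g_1\le\cdots$ count $U$ under its nodes, and let $0=a_0\le a_1\le\dots\le\ell$ count $U'\setminus U$. If the $i$th node has type $P$, it contributes to the ratio the factor
$$\frac{1+a_{i-1}/g_{i-1}}{1+a_i/g_i}\le\frac{1+a_i/g_{i-1}}{1+a_i/g_i}\le\frac{1+\ell/g_{i-1}}{1+\ell/g_i}.$$
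The right side is at least one, and its product over all $i$ is at most $1+\ell$.

Now move the actors of $J$ to the front of the removal order, keeping their relative order. The product over $F$ is unchanged, and each $r_x$ with $x\in J$ grows by a factor at most $1+\ell$. The new product over $F\setminus J$ is at most $1/L(v[F\setminus J])$. So the original product over $F\setminus J$ is at most $(1+\ell)^{|J|}/L(v[F\setminus J])$. Finally, $L(v[F])\le\ell^{|J|}L(v[F\setminus J])$, since each actor of $J$ has at most $\ell$ possible positions in an LE. ∎

**Proof (Theorem 3).** Let $J_i\subseteq V$ be a smallest set such that $y_i$ respects $v$ on $V\setminus J_i$. We first show
$$Q(y_i|v)\le3(en)^{p'}(1-p)^n\,\frac{m^{-|J_i|}}{L(v[V])}.\tag{C.1}$$

Given the directions, the probability of $y_i$ is
$$(1-p)^n\prod_x\Bigl(r_x\mathbf 1\{x\text{ eligible}\}+\frac{p'}{|U_x|}\Bigr),$$
where $U_x$ is the remaining set when $x$ is placed. Any subcollection of the bracketed factors has product at most $\prod_{j\le n}(1+p'/j)\le(en)^{p'}$.

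Let $F$ be the first $\ell$ actors placed. Then $V\subseteq F$ unless fewer than $m$ of these steps are from the top. By Hoeffding's inequality, that has probability at most
$$e^{-m^2/8}\le m^{-m}/m!\le m^{-|J_i|}/L(v[V]).$$

When $V\subseteq F$, expand the product over $F$ according to the set $J$ of actors which take the second term. That term is at most $2p'/n$. A non-zero summand has $|J|\ge|J_i|$, by the argument for Lemma 2(c). There are at most $\ell^j$ sets $J$ of size $j$. Since $4p'\ell^3/n\le1/m$, Lemma 5 bounds the product over $F$ by
$$\frac1{L(v[F])}\sum_{j\ge|J_i|}\Bigl(\frac{4p'\ell^3}{n}\Bigr)^j\le\frac{2m^{-|J_i|}}{L(v[V])}.$$
This proves (C.1).

Put $J=J_1\cup J_2$. The set $O=V\setminus J$ is admissible, and as in Section B.2,
$$L(v[V])\ge L(v[O])\ge\Lambda\,(ew)^{-|J|}e^{\xi(v,O)}.$$
Define $G(v)=\Lambda^2(1-p)^{-2n}Q(y_1|v)Q(y_2|v)$. Since $m\ge e^3w^2$, (C.1) gives
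$$G(v)\le9(en)^{2p'}e^{-\Delta(v)}\le e^{\gamma/400-\Delta(v)}$$
for large $a$. Lemma 2(b) and (3) give $G(v_f)\ge e^{-\gamma/800-2MD_f}$.

With $n^b$ copies of each list, the posterior is proportional to $\mu'(v)=\pi_n(v)\,G(v)^{n^b}$. The total mass of $\mu'$ is the marginal likelihood times a factor computable in polynomial time. We have $\pi_n(v_f)\ge e^{-n^b}$, and $\gamma\ge800$ for large $a$. So $\mu'$ satisfies (4) and (5) with their right sides raised to the power $n^b$.

The proof of Theorem 1 now applies with every mass bound raised to that power. The length $n$ is still polynomial in $w$, so we can again arrange $e^{-\gamma/20}\le\min\{\eta/6,\ n^{-c}/2\}$. In Part 2 the logarithmic gap is now at least $n^b\gamma/20\ge3n$, which replaces the requirement $\gamma/20\ge3n^{1-\epsilon}$. ∎
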